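# Symmetry and the Sample Complexity of Vector-Valued Predictors and Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the functions $\mathbf x\mapsto f(W\mathbf x)$, where $f$ is a fixed Lipschitz function and $W$ lies within Frobenius distance $B$ of an initialization $W_0$. Magen and Shamir showed that their sample complexity can be exponential in $B^2/\epsilon^2$ when $W_0=0$, and can grow linearly with the width otherwise. We prove that neither happens, up to polylogarithmic factors in the width, if $f$ treats the neurons symmetrically. Over all permutation-invariant Lipschitz functions, the worst-case sample complexity is $\tilde\Theta(B^3(B+\|W_0\|)/\epsilon^4)$. For convex ones it is $\tilde\Theta(B^2/\epsilon^2)$, whatever $W_0$ is. The convex result is a general vector contraction inequality whose cost is polylogarithmic in the number of outputs. We also find the exact exponents when neurons are permuted in blocks, and obtain polynomial bounds for networks with arbitrary permutation-equivariant activations. Finally, without symmetry, we determine the complexity for every width, input dimension and initialization, up to logarithmic factors and a constant in the scale. This answers an open question of Magen and Shamir.

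## 1 Introduction

This paper is about the number of samples needed to learn functions of the form $\mathbf x\mapsto f(W\mathbf x)$. A neural layer followed by a fixed readout has this form, and so does a multiclass linear predictor followed by its loss. Following Magen and Shamir [2023], we take inputs in the Euclidean unit ball, fix a $1$-Lipschitz function $f$ and a matrix $W_0$, and study

$$\mathcal F^{f,W_0}_{B,n,d}=\left\{\mathbf x\mapsto f(W\mathbf x)\;:\;W\in\mathbb R^{n\times d},\ \|W-W_0\|_F\le B\right\}.$$

For $n=1$, $O(B^2/\epsilon^2)$ samples suffice, regardless of $d$ and $W_0$. The basic question is how much of this survives when the width $n$ is large.

Two extremes are understood. If $f$ is a linear combination of element-wise activations, the quadratic rate persists up to logarithmic factors [Vardi et al., 2022; Daniely and Granot, 2024]. If $f$ is arbitrary, it does not: the best size-independent bound is exponential in $B^2/\epsilon^2$ for $W_0=0$, and there is no such bound for general $W_0$ [Magen and Shamir, 2023].

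Many activations and losses lie between these extremes. Softmax, sparsemax, normalization layers and top-$k$ losses all couple the coordinates. However, none of them depends on how the neurons or classes are numbered. We show that this property alone restores polynomial sample complexity, with only a polylogarithmic dependence on the width, and we find the polynomial.

In the first part of the paper (Section 3), we settle the case without symmetry.

- For every $n,d$ and $W_0$, the worst-case fat-shattering dimension is essentially its scalar value $\min\{d,B^2/\epsilon^2\}$ multiplied by an *effective width*. We give the effective width explicitly in terms of the singular values of $W_0$ (Theorem 1).

The second part (Section 4) contains the main results. Let $\|W_0\|\le B_0$ and $R=B+B_0$.

- If $f$ is permutation-invariant, the sample complexity is $\tilde O(B^3R/\epsilon^4)$. If $f$ is only invariant under permuting blocks of $p\ge2$ coordinates, it is $\tilde O(B^2R^p/\epsilon^{p+2})$. Both bounds are tight in all of $B,B_0,\epsilon$ (Theorems 2 and 3).
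- If $f$ is permutation-invariant and convex, the scalar rate $\tilde O(B^2/\epsilon^2)$ holds for every $W_0$. This follows from a contraction inequality that applies to arbitrary base classes, and to every convex Lipschitz multiclass or multilabel loss that is unchanged by renaming the classes (Theorem 4). A logarithmic dependence on $n$ is unavoidable (Theorem 5).

The third part (Section 5) treats networks whose activations are arbitrary permutation-equivariant Lipschitz maps.

- We give tight bounds for one hidden layer and non-zero initialization (Theorem 6), and polynomial bounds for deep networks (Theorem 7).

Up to logarithmic factors, the worst-case effective widths are as follows.

| Assumption on $f$, besides being Lipschitz | Effective width |
|---|---|
| None | $\min\{n,V(\epsilon)\}$, with $V$ as in Section 3 |
| Symmetric in blocks of size $p\ge2$ | $(R/\epsilon)^p$ |
| Symmetric | $BR/\epsilon^2$ |
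| Symmetric and convex | $1$ |

Section 6 lists open problems. All proofs are in the appendix.

### 1.1 Comparison to Previous Work

**Vector contraction.** The inequality of Maurer [2016] gives sample complexity $O(nB^2/\epsilon^2)$ for any Euclidean-Lipschitz $f$. Schliserman and Koren [2024], building on Feldman [2016], showed that this is tight even for convex $f$, using $d=\Theta(nB^2/\epsilon^2)$. They asked whether smoothness is needed for a better dependence on $n$. Our results show that it is not, since symmetry suffices. A logarithmic dependence was known for functions that are Lipschitz in $\ell_\infty$ [Lei et al., 2019]. That condition is much stronger: a symmetric function with Euclidean Lipschitz constant $1$ can have $\ell_\infty$ constant $\sqrt n$. We know of no earlier bound sublinear in $n$ for general symmetric functions and general $W_0$.

**Non-element-wise activations.** Daniely and Granot [2024] proved a lower bound linear in the width for a non-element-wise activation, and asked for one linear in the number of parameters. Magen and Shamir [2023] asked for the full dependence on $n$ and $d$. Theorem 1 answers both questions. Its upper bound refines the low-rank argument of Magen and Shamir. Our lower bounds use their idea of encoding an index and a labeling in $W\mathbf x$, repeated over groups of examples as in Schliserman and Koren.

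**Neural networks.** Polynomial bounds in terms of Frobenius norms are known for element-wise activations [Golowich et al., 2018; Vardi et al., 2022; Magen and Shamir, 2023; Daniely and Granot, 2024; Lei and Xie, 2026; arXiv:2612.08890]. Bartlett et al. [2017] allow general Lipschitz activations, but use the $(2,1)$-norm, which can exceed the Frobenius norm by a factor of $\sqrt n$.

**Techniques.** Our compression lemma is a variant of the multilevel estimator of Daniely and Granot [2024]. Recovering symmetric functions from subsampled coordinates is familiar from streaming algorithms [Indyk and Woodruff, 2005; Błasiok et al., 2017]. The reduction of symmetric convex functions to top-$k$ sums is classical, and is used for instance by Andoni et al. [2017]. For $p\ge2$ we adapt the multiscale transport bound of Dereich et al. [2013] and Fournier and Guillin [2015]. The main new ingredients are an estimator whose variance scales with the number of active neurons, and two arguments about sorted vectors that turn such local estimates into the sharp exponents.

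## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Lipschitz constants are Euclidean unless stated otherwise. The letters $c,C$ denote positive constants that may change between occurrences and depend only on the block size $p$. The notation $\tilde O$ also hides polylogarithmic factors in the sample size, the width, the depth and the ratios of norm bounds to accuracies. It never hides a dependence on $d$.

**Symmetry.** A permutation $\pi$ of $[n]$ acts on $\mathbf z=(z_1,\dots,z_n)\in(\mathbb R^p)^n$ by permuting the blocks $z_j$, which we call neurons. A function $f:(\mathbb R^p)^n\to\mathbb R$ is *$p$-symmetric* if $f(\pi\mathbf z)=f(\mathbf z)$ for all $\pi$. For $p=1$ we say *symmetric*. A map $\sigma:(\mathbb R^p)^n\to\mathbb R^n$ is *$p$-equivariant* if $\sigma(\pi\mathbf z)=\pi\sigma(\mathbf z)$. The *orbit distance* is

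$$\rho(\mathbf z,\mathbf z')=\min_\pi\|\mathbf z-\pi\mathbf z'\|.$$

A $p$-symmetric $1$-Lipschitz function is $1$-Lipschitz with respect to $\rho$.

**Sample Complexity Measures.** We use three standard measures for a real-valued class $\mathcal F$.

- The *Rademacher complexity* is $\mathcal R_m(\mathcal F)=\sup_{\mathbf x_1,\dots,\mathbf x_m}\mathbb E\sup_{g\in\mathcal F}\frac1m\sum_i\xi_ig(\mathbf x_i)$, with independent uniform signs $\xi_i$. The *sample complexity* at accuracy $\epsilon$ is the least $m_0$ such that $\mathcal R_m(\mathcal F)\le\epsilon$ for all $m\ge m_0$.
- The class *shatters* $\mathbf x_1,\dots,\mathbf x_k$ with margin $\epsilon$ if there are $t_1,\dots,t_k$ such that every $\xi\in\{\pm1\}^k$ has a $g\in\mathcal F$ with $\xi_i(g(\mathbf x_i)-t_i)\ge\epsilon$ for all $i$. The largest such $k$ is $\mathrm{fat}_\epsilon(\mathcal F)$.
- $N_2(\mathcal F,\epsilon)\le N_\infty(\mathcal F,\epsilon)$ are the *covering numbers* in the empirical $L_2$ and $L_\infty$ metrics, maximized over samples of size $m$. A cover is *proper* if it is a subset of the set being covered.

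We will use the following known facts.

**(F1)** By the Gilbert–Varshamov bound, $\{0,1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance at least $k/4$. Hence $\mathrm{fat}_\epsilon(\mathcal F)\le8\sup_m\log N_2(\mathcal F,\epsilon/4)$. Also, for every $Q$ there is a code $\chi:\{0,1\}^Q\to\{0,1\}^{6Q}$ with minimum distance at least $Q$.

**(F2)** If $\mathcal F$ shatters $k\le m$ points with margin $\tau$, then $\mathcal R_m(\mathcal F)\ge\frac\tau2\sqrt{k/m}$. (Repeat each point $\lfloor m/k\rfloor$ times and apply Khintchine's inequality.) So for $\tau\ge4\epsilon$, the sample complexity is at least $\mathrm{fat}_\tau(\mathcal F)\,\tau^2/(4\epsilon^2)$.

**(F3)** Dudley's bound states that $\mathcal R_m(\mathcal F)\le4\epsilon+\frac{12}{\sqrt m}\int_\epsilon^\infty\sqrt{\log N_2(\mathcal F,\tau)}\,d\tau$ (see Srebro et al. [2010]). For the bounded classes considered here, if $\log N_2(\mathcal F,\tau)\le\tilde O(E(\tau))$ and $\tau^2E(\tau)$ is non-increasing, then the sample complexity is $\tilde O(1+E(\epsilon/8))$.

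**(F4)** If $\mathcal H$ maps into $[-1,1]$ and $\tau\le1$, then $\log N_\infty(\mathcal H,\tau)\le C(1+\mathrm{fat}_{c\tau}(\mathcal H))\log^2(2m/\tau)$ [Alon et al., 1997]. Restricting $\mathcal H$ to the sample and using (F2), as in Srebro et al. [2010], gives

$$\log N_\infty(\mathcal H,\tau)\le\frac{CK}{\tau^2}\log^2\frac{2m}\tau,\qquad K:=1+m\,\mathcal R_m(\mathcal H)^2 .$$

For linear functions of norm at most $1$ on the unit ball, $K\le2$.

## 3 General Lipschitz Functions

Let $s_1\ge\dots\ge s_d\ge0$ be the singular values of $W_0$, padded with zeros. Define

$$V(\epsilon)=\max_{0\le t\le d}\ \prod_{i=1}^t\frac{s_i+B/\sqrt t}{\epsilon},\qquad\nu(\epsilon)=\min\{n,V(\epsilon)\},\qquad D(\epsilon)=\min\Big\{d,\frac{B^2}{\epsilon^2}\Big\},$$

where the empty product is $1$. Roughly, $V(\epsilon)$ counts the inputs that a single admissible matrix can keep $\epsilon$ apart.

**Theorem 1.** *For all $n,d,W_0$ and $0<\epsilon\le cB$, the class $\mathcal F=\mathcal F^{f,W_0}_{B,n,d}$ satisfies the following.*

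*(a) For every $1$-Lipschitz $f$, both $\log N_2(\mathcal F,\epsilon)$ and $\mathrm{fat}_\epsilon(\mathcal F)$ are at most $C\,D(\epsilon)\,\nu(c\epsilon)\log(B/\epsilon)$.*

*(b) For some $1$-Lipschitz $f$, $\mathrm{fat}_\epsilon(\mathcal F)\ge c\,D(\epsilon)\,\nu(32\epsilon)/\log(2\nu(32\epsilon))$. The logarithm can be dropped if $d\ge4\lceil\log_2n\rceil$.*

By (F2) and (F3), the worst-case sample complexity is therefore

$$\max_{\epsilon\le\tau\le B}\ \frac{\tau^2}{\epsilon^2}\,D(\tau)\,\nu(\tau),$$

up to logarithmic factors and a constant factor in $\epsilon$. We note three special cases.

- For $W_0=0$ and unrestricted $n,d$, the complexity is $\exp(\Theta(B^2/\epsilon^2))$. This removes the logarithmic gap in the exponent between Theorems 1 and 2 of Magen and Shamir.
- If $W_0$ is $64\epsilon$ times a partial isometry of full rank, then $\Omega(n)$ points are shattered already for $d=O(\log n)$. Their construction used $d=\Theta(n)$. For fixed $R/\epsilon$ this dimension is optimal, since $V(\epsilon)\le(R/\epsilon)^d$.
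- For $W_0=0$, $B=\sqrt d$, small constant $\epsilon$ and $d\ge4\lceil\log_2n\rceil$, the class shatters $\Omega(nd)$ points. This is the bound that Daniely and Granot asked for.

## 4 Symmetric Functions

### 4.1 Tight Bounds for Symmetric Lipschitz Functions

Recall that $R=B+B_0$, and set

$$\nu_1(\epsilon)=\frac{BR}{\epsilon^2},\qquad\qquad\nu_p(\epsilon)=\Big(\frac R\epsilon\Big)^p\quad(p\ge2).$$

**Theorem 2.** *Let $f:(\mathbb R^p)^n\to\mathbb R$ be $p$-symmetric and $1$-Lipschitz, let $\|W_0\|\le B_0$, and let $0<\epsilon\le B$. Then the sample complexity of $\mathcal F^{f,W_0}_{B,pn,d}$ is*

$$\tilde O\Big(\frac{B^2}{\epsilon^2}\,\nu_p(\epsilon)\Big).$$

*In particular, for symmetric $f$ it is $\tilde O\big(B^3(B+B_0)/\epsilon^4\big)$.*

The proof covers the vectors $W\mathbf x_1,\dots,W\mathbf x_m$ in orbit distance, so one cover serves every $f$. It would not suffice to count the orbits of a single vector. The best permutation differs between inputs, and describing the $m$ orbits separately takes more than $m$ bits.

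Instead, we describe $W$ through random samples of its rows, recording many rows coarsely and a few rows finely. This description determines each sum $\sum_j\phi((W\mathbf x_i)_j)$ up to an error proportional to the square root of the number of its non-zero terms. Such sums give local histograms of the neurons' values, from which we build a matching.

For $p=1$ we use one more observation. If two sorted vectors are close but differ substantially at some position, then few of their entries can lie in the gap. This lowers the dependence on the initialization from $R^2$ to $BR$.

The exponents in Theorem 2 are exact.

**Theorem 3.** *Let $p\ge1$, $B_0\ge0$ and $0<\epsilon\le cB$. There are $n,d$ polynomial in $R/\epsilon$, a matrix $W_0$ with $\|W_0\|\le B_0$, and a $p$-symmetric $1$-Lipschitz $f$, such that*

$$\mathrm{fat}_\epsilon\big(\mathcal F^{f,W_0}_{B,pn,d}\big)\ge\frac{c}{\log^4(B/\epsilon)}\cdot\frac{B^2}{\epsilon^2}\,\nu_p(\epsilon).$$

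*For $p\ge2$ the logarithm can be dropped.*

Thus the exponent $4$ is needed even for $W_0=0$. In the construction, all neurons take values on a lattice. By choosing $W$, we can move the fraction of neurons at even lattice points by $\pm m^{-1/2}$, independently on $m$ inputs. Moving a fraction $\alpha$ of the neurons across a gap costs orbit distance proportional to $\sqrt\alpha$, so the margin is about $m^{-1/4}$. The same effect slows the convergence of empirical measures with disconnected support in the quadratic Wasserstein distance [Bobkov and Ledoux, 2019].

### 4.2 A Contraction Inequality for Symmetric Convex Losses

Convexity removes both the quartic rate and the dependence on $W_0$. We state the result for label-dependent losses and an arbitrary base class. A function on $\mathbb R^n$ is *symmetric within $q$ parts* if $[n]$ has a partition into at most $q$ parts such that permuting coordinates inside a part does not change the function.

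**Theorem 4.** *Suppose that for each $y$, the function $\ell(\cdot\,;y):\mathbb R^n\to\mathbb R$ is convex, $1$-Lipschitz, and symmetric within $q$ parts, which may depend on $y$. Let $\mathcal H$ be any class of functions into $[-1,1]$, and let $\mathbf a$ be any fixed function into $\mathbb R^n$. Then the class*

$$\mathcal G=\Big\{(\mathbf x,y)\mapsto\ell\big(\mathbf a(\mathbf x)+(\beta_1h_1(\mathbf x),\dots,\beta_nh_n(\mathbf x));\,y\big)\ :\ h_j\in\mathcal H,\ \beta_j\ge0,\ \textstyle\sum_j\beta_j^2\le B^2\Big\}$$

*satisfies*

$$\mathcal R_m(\mathcal G)\le C\,B\sqrt q\,\Big(\mathcal R_m(\mathcal H)+\frac1{\sqrt m}\Big)\log^C(2mn).$$

The symmetry assumption holds whenever $y\in[q]^n$ and $\ell(\pi\mathbf z;\pi y)=\ell(\mathbf z;y)$. This gives $q=2$ for multiclass and multilabel losses. For ranking losses, $q$ is the number of relevance grades.

Taking $\mathbf a(\mathbf x)=W_0\mathbf x$ and a linear $\mathcal H$ gives sample complexity $\tilde O(qB^2/\epsilon^2)$. For $q=n$ this recovers Maurer's bound up to logarithms. One can also take $\mathcal H$ to be any class of bounded single-output networks. Then a Frobenius-bounded last layer with $n$ outputs costs only a polylogarithmic factor.

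The theorem also limits how uniform convergence can fail in convex learning. The counterexample of Shalev-Shwartz et al. [2010], which takes the norm of a random subset of the coordinates, is symmetric within two parts and has dimension $2^m$. By Theorem 4, every such example with a constant gap needs dimension $\exp(m^{\Omega(1)})$.

**Remark 1.** The cover behind Theorem 2 is constructed for arbitrary $\mathcal H$ (Proposition 1 in the appendix). So if convexity is dropped from Theorem 4, with $q=1$ and $\mathbf a=0$, then (F3) still gives $\mathcal R_m(\mathcal G)\le\tilde O\big(B\,(\mathcal R_m(\mathcal H)+m^{-1/2})^{1/2}\big)$.

The next result shows that the dependence on $q$ is right, and that Theorems 2 and 4 cannot be made completely independent of the width.

**Theorem 5.** *Let $1\le q\le n$ and $0<\epsilon\le cB$. There are $d$, a matrix $W_0$ with $\|W_0\|\le C\epsilon$, and a convex $1$-Lipschitz $f$ that is symmetric within $q$ parts, such that*

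$$\mathrm{fat}_\epsilon\big(\mathcal F^{f,W_0}_{B,n,d}\big)\ge c\,q\log\Big(\frac{en}q\Big)\frac{B^2}{\epsilon^2}.$$

## 5 Neural Networks with Equivariant Activations

In this section, an *activation* is a $p$-equivariant $1$-Lipschitz map $\sigma$ with $\sigma(\mathbf 0)=\mathbf 0$. After centering and scaling, this includes element-wise Lipschitz activations, softmax, sparsemax, stabilized layer normalization, maxout, and the proximal map of any symmetric convex function.

**Theorem 6.** *Let $\sigma$ be an activation, let $\|W_0\|\le B_0$, and let $0<\epsilon\le R$. The class*

$$\{\mathbf x\mapsto\mathbf u^\top\sigma(W\mathbf x):\|\mathbf u\|\le1,\ \|W-W_0\|_F\le B\}$$

*has sample complexity*

$$\tilde O\Big(\frac{B^2}{\epsilon^2}\,\nu_p(\epsilon)+\frac{R^2}{\epsilon^2}\Big).$$

*For $\epsilon\le cB$, this is tight up to logarithmic factors in the worst case over $n,d,\sigma$ and $W_0$.*

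The proof rests on the fact that an equivariant Lipschitz map, restricted to one orbit, acts on each neuron through a single Lipschitz function. Once the orbits are covered, we are left with an ordinary network whose activation is known but varies between inputs.

### 5.1 Deep Networks

**Theorem 7.** *Let $\sigma_1,\dots,\sigma_{k-1}$ be activations with at most $n$ neurons each, and let $\kappa\ge1$. Consider the scalar-valued networks*

$$\mathbf x\mapsto W_k\,\sigma_{k-1}(W_{k-1}\cdots\sigma_1(W_1\mathbf x)),\qquad\|W_j\|\le S_j,\quad\|W_j\|_F\le\kappa S_j .$$

*For $0<\epsilon\le\prod_jS_j$, their sample complexity is*

$$\tilde O\bigg(k\Big(\frac{k\,\kappa\prod_jS_j}{\epsilon}\Big)^{\max\{4,\,p+2\}}\bigg).$$

The exponent of $1/\epsilon$ does not grow with the depth, and by Theorem 6 it is optimal already for $k=2$. Without equivariance, the same class with $k=2$ can shatter $\Omega(n)$ points for all $n$ up to $\exp(c(S_1S_2/\epsil on)^2)$, by Theorem 1.

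## 6 Discussion and Open Problems

For $\mathbf x\mapsto f(W\mathbf x)$, polynomial and nearly width-independent sample complexity does not require element-wise structure or smoothness. It is enough that $f$ cannot tell the neurons apart.

Several questions remain. We did not optimize the logarithmic factors, and their exact power is open. Theorem 4 treats permutations of single coordinates: how much does convexity help for larger blocks? Which other symmetry groups give a polylogarithmic dependence on the dimension? Functions of the singular values of a matrix-valued prediction are a natural next case. Finally, Theorem 7 measures all layers from the zero matrix, and we have not determined its optimal dependence on $k$ and $\kappa$.

## A Proofs

### A.1 Proof of Theorem 1

**Upper bound.** Write $D=D(\epsilon)$ and $\mathcal A_r=\{A\in\mathbb R^{r\times d}:\|A\|_F\le B\}$. The set $\{(A\mathbf x_i)_{i\le m}/\sqrt m:A\in\mathcal A_r\}$ has Gaussian width at most $B\sqrt r$. By Sudakov's inequality, $\mathcal A_r$ has a proper $\epsilon$-cover in empirical $L_2$ of log-size at most $CrB^2/\epsilon^2$. A volume argument gives the alternative bound $rd\log(3B/\epsilon)$. So the log-size is at most $CrD\log(B/\epsilon)$. Taking $r=n$ proves the covering bound with $n$ in place of $\nu$.

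To prove it with $V$ in place of $\nu$, take $r=\lfloor D\rfloor$. Removing the singular values of $W-W_0$ that are at most $\epsilon$ leaves a matrix $UA$ with $\|U\|\le1$ and $A\in\mathcal A_r$. Replace $A$ by a nearest member of the cover. These two steps change the function by at most $2\epsilon$ in empirical $L_2$.

Fix $A$, and let $M$ be $W_0$ stacked on top of $A$. For every $U$, the function $g(\mathbf x)=f(W_0\mathbf x+UA\mathbf x)-f(W_0\mathbf x)$ satisfies

$$|g|\le B,\qquad|g(\mathbf x)-g(\mathbf x')|\le3\|M(\mathbf x-\mathbf x')\|.$$

Let $t$ be the number of singular values of $M$ above $\epsilon$. A volume argument along the first $t$ axes shows that the image of the unit ball under $M$ has a $2\epsilon$-cover of size at most $\prod_{i\le t}(3s_i(M)/\epsilon)$.

If $t\ge1$, let $P$ and $P'$ be the compressions of $W_0^\top W_0$ and $A^\top A$ to the top $t$ right singular directions of $M$, and put $\lambda=B^2/t$. By the inequality $\det(I+X)\le e^{\mathrm{tr}X}$ for positive semidefinite $X$, and by eigenvalue interlacing,

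$$\prod_{i\le t}s_i(M)^2=\det(P+P')\le\det(P+\lambda I)\,e^{\mathrm{tr}(P')/\lambda}\le e^t\prod_{i\le t}\Big(s_i^2+\frac{B^2}t\Big).$$

Since $3\sqrt e<5$, the unit ball splits into at most $V(\epsilon/5)$ cells, independent of $U$, on each of which $g$ varies by at most $12\epsilon$. Approximate $g$ on each cell by a multiple of $\epsilon$. This gives

$$\log N_2(\mathcal F,15\epsilon)\le CrD\log(B/\epsilon)+V(\epsilon/5)\log(3B/\epsilon).$$

Finally $r\le5^r\le V(\epsilon/5)$, because $r\le d$ and $B/\sqrt r\ge\epsilon$. Rescaling $\epsilon$ and using (F1) proves (a).

**Lower bound.** Write $\nu=\nu(32\epsilon)$. The function $f(\mathbf z)=z_1$ lets us shatter $\lfloor D\rfloor$ standard basis vectors, so we may assume $\nu>64$.

There is a $t\le\min\{d,\lceil\log_2\nu\rceil\}$ such that

$$\prod_{i\le t}\frac{s_i+B/\sqrt t}{16\epsilon}\ge\nu.\tag{1}$$

Indeed, let $t^*$ attain $V(32\epsilon)$. If $t^*\le\lceil\log_2\nu\rceil$, take $t=t^*$. Otherwise take $t=\lceil\log_2\nu\rceil$. The factors of $V(32\epsilon)$ are non-increasing and have product at least $1$, so the first $t$ of them also have product at least $1$. The left side of (1) is then at least $2^t\ge\nu$. In both cases $1\le t\le n/4$.

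Let $\mathbf u_i,\mathbf v_i$ be the left and right singular vectors of $W_0$. Put

$$W_1=W_0+\frac B{2\sqrt t}\sum_{i\le t}\mathbf u_i\mathbf v_i^\top,\qquad E_1=\mathrm{span}(\mathbf u_1,\dots,\mathbf u_t),\qquad Q=\lfloor\nu/12\rfloor.$$

By (1) and a volume argument, there are $\mathbf y_1,\dots,\mathbf y_Q\in\mathrm{span}(\mathbf v_1,\dots,\mathbf v_t)$ of norm at most $1/4$ whose images under $W_1$ are $2\epsilon$-separated.

Next choose orthonormal vectors $\mathbf b_1,\dots,\mathbf b_G$ as follows.

- If $d\ge4t$, take the last $G=\lfloor\min\{d/4,\,B^2/(1536\epsilon^2)\}\rfloor$ right singular vectors. Their images under $W_1$ are orthogonal to $E_1$. They span at most $\min\{d/4,(n-3d/4)_+\}\le n/4$ dimensions.
- If $d<4t$, take $G=1$ and $\mathbf b_1=\mathbf v_1$.

Let $E_2$ be the orthogonal complement of $E_1$ and all the $W_1\mathbf b_g$. Then $\dim E_2\ge n/2\ge6Q$. By (F1), $E_2$ contains $1$-separated vectors $\mathbf c_\omega$, $\omega\in\{0,1\}^Q$, of norm at most $\sqrt6$.

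The inputs are $\mathbf x_{g,i}=\frac12\mathbf b_g+\mathbf y_i$. Given labelings $\omega_1,\dots,\omega_G\in\{0,1\}^Q$, set

$$W=W_1+8\epsilon\sum_g\mathbf c_{\omega_g}\mathbf b_g^\top.$$

Then $\|W-W_0\|_F\le B$. The projection of $W\mathbf x_{g,i}$ on $E_1$ is $W_1\mathbf y_i$ plus a fixed vector. Its projection on $E_2$ is $8\epsilon\lambda_i\mathbf c_{\omega_g}$, where $\lambda_i\ge1/4$ depends only on $i$.

Hence, across all labelings, two such vectors are at least $2\epsilon$ apart unless they have the same $i$ and the same $\omega_g$. In that case they also have the same label $(\omega_g)_i$. Let $f$ be the distance to the set of those vectors that have label $0$. This shatters $GQ$ points with margin $\epsilon$. If $d\ge4t$ then $G\ge cD$, and otherwise $D<4t\le C\log\nu$. This proves (b). ∎

### A.2 A Compression Lemma

Fix inputs $\mathbf x_1,\dots,\mathbf x_m$, offsets $a_{ij}\in\mathbb R^p$, and a class $\mathcal H$ of functions into $[-1,1]$. Let $K$ be as in (F4). A *configuration* $z$ is a choice of $h_j\in\mathcal H^p$ and $\beta_j\ge0$ for $j\in[n]$, with $\sum_j\beta_j^2\le B^2$. We write

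$$z_{ij}=a_{ij}+\beta_jh_j(\mathbf x_i),\qquad\mathbf z_i=(z_{i1},\dots,z_{in}).$$

A matrix with $\|W-W_0\|_F\le B$ gives a configuration with $\mathbf z_i=W\mathbf x_i$ and $K\le2$. Here $\mathcal H$ is the class of linear functions of norm at most $1$, and $\beta_j$ is the Frobenius norm of the $j$-th block of rows of $W-W_0$.

Fix a number of levels $L\ge1$, and let $\gamma_l=2^{-l}B$ for $0\le l\le L$. Neuron $j$ is *heavy at level $l$* if $\beta_j>\gamma_l$. We define approximations $z^l_{ij}$ as follows.

- If $j$ is not heavy, put $z^l_{ij}=a_{ij}$. In particular, $z^0_{ij}=a_{ij}$ always.
- If $j$ is heavy, round $\beta_j$ up to a multiple $\hat\beta$ of $\gamma_l/2$. Replace each coordinate of $h_j$ by a nearest member of a fixed $L_\infty$ cover of $\mathcal H$ at scale $\gamma_l/(2\hat\beta)$. Let $z^l_{ij}$ be the resulting value.

In both cases $\|z^l_{ij}-z_{ij}\|_\infty\le\gamma_l$. By (F4), the entire column $(z^l_{ij})_{i\le m}$ of a heavy neuron is described by at most $CK(\beta_j/\gamma_l)^2(L+\log2m)^2$ bits.

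A *test* consists of an index $i$ and functions $\phi^l_j:\mathbb R^p\to\mathbb R$, for $j\in[n]$ and $0\le l\le L$. Its increments, value and energy on a configuration are

$$d_{jl}=\phi^l_j(z^l_{ij})-\phi^{l-1}_j(z^{l-1}_{ij}),\qquad\Phi(z)=\sum_j\phi^L_j(z^L_{ij}),\qquad\mathcal E(z)=\sum_{l=1}^L\sum_j\frac{d_{jl}^2}{\gamma_l^2}.$$

**Lemma 1.** *Fix $T$ tests and $0<\eta\le B$. There is $M\le CK(B/\eta)^2(L\log(4mnT))^C$ such that any collection of at least $e^M$ configurations contains two, $z$ and $z'$, for which all $T$ tests satisfy*

$$|\Phi(z)-\Phi(z')|\le\eta\big(\sqrt{\mathcal E(z)}+\sqrt{\mathcal E(z')}\big).$$

*Proof.* Draw a set $S\subseteq[n]\times[L]$ that contains each pair $(j,l)$ independently with probability $\theta_l=\min\{1,16\gamma_l^2/\eta^2\}$. The *message* of $z$ lists the pairs $(j,l)\in S$ with $j$ heavy at level $l$, each with the columns of $j$ at levels $l$ and $l-1$. Up to a polynomial in $L$ and $\log(4mn)$, its expected length is at most

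$$CK\sum_{l=1}^L\theta_l\sum_j\frac{\beta_j^2}{\gamma_l^2}\le\frac{CKLB^2}{\eta^2}.$$

For a pair in $S$ that is not listed, both columns equal the offsets. So $S$ and the message determine, for every test,

$$\hat\Phi=\sum_j\phi^0_j(a_{ij})+\sum_{(j,l)\in S}\frac{d_{jl}}{\theta_l}.$$

By telescoping, $\mathbb E\hat\Phi=\Phi(z)$. The variance is $\sum_{j,l}d_{jl}^2(1/\theta_l-1)\le\eta^2\mathcal E(z)/16$. By Chebyshev's inequality, the error exceeds $\eta\sqrt{\mathcal E(z)}$ with probability at most $1/16$.

Repeat with $C\log(2T)$ independent sets $S$, and take the median estimate for each test. By Hoeffding's and Markov's inequalities, with probability at least $1/2$ all $T$ medians have the stated accuracy, and the total message length is at most four times its expectation.

Given a finite collection of configurations, some fixed choice of the sets therefore succeeds for half of them. If the collection has at least $e^M$ members, two of these successful configurations have the same messages. They then have the same medians, and the triangle inequality finishes the proof. ∎

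We will use the lemma as a packing bound. Suppose its conclusion forces $z$ and $z'$ to be within $\epsilon$ in some pseudometric. Then any set with pairwise distances above $\epsilon$ has fewer than $e^M$ members. So every set of configurations has a proper $\epsilon$-cover of log-size at most $M$.

**Lemma 2.** *Fix $0<\eta\le B$ and $T$ sums of the form $\Sigma(z)=\sum_j\phi_j(z_{ij})$, where each $\phi_j$ is non-negative and $1$-Lipschitz in $\ell_\infty$. Let $\#(z)$ denote the number of non-zero terms of a sum. There is $M\le CK(B/\eta)^2\log^C(4mnTB/\eta)$ such that any collection of at least $e^M$ configurations contains two for which all $T$ sums satisfy*

$$|\Sigma(z)-\Sigma(z')|\le\eta\big(\sqrt{\#(z)}+\sqrt{\#(z')}\big).$$

*Proof.* Use the tests $\phi^l_j=(\phi_j-\gamma_l)_+$. They satisfy

$$\max\{0,\ \phi_j(z_{ij})-2\gamma_l\}\le\phi^l_j(z^l_{ij})\le\phi_j(z_{ij}).$$

So a neuron with $\phi_j(z_{ij})=0$ contributes zero at every level, and every other neuron has $|d_{jl}|\le4\gamma_l$. Hence

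$$\mathcal E(z)\le16L\,\#(z),\qquad|\Phi(z)-\Sigma(z)|\le2\gamma_L\sqrt{n\,\#(z)}.$$

Take the least $L$ with $\gamma_L\le\eta/(4\sqrt n)$, and apply Lemma 1 with accuracy $\eta/(8\sqrt L)$. ∎

### A.3 Proof of Theorem 2

The theorem follows from (F3) and the next proposition, applied with $K\le2$.

**Proposition 1.** *Let $R\ge B$ and $\epsilon>0$. Any set of configurations with $\max_i\|\mathbf z_i\|\le R$ has a proper $\epsilon$-cover, in the pseudometric $\max_i\rho(\mathbf z_i,\mathbf z_i')$, of log-size $\tilde O(KB^2\nu_p(\epsilon)/\epsilon^2)$.*

The diameter of the set is at most $2\sqrt pB$, so we may assume $\epsilon\le B$. It suffices to find, among any $\exp(\tilde O(KB^2\nu_p(\epsilon)/\epsilon^2))$ configurations, two with $\rho(\mathbf z_i,\mathbf z_i')^2\le\tilde O(\epsilon^2)$ for all $i$. Dividing $\epsilon$ by a polylogarithmic factor then gives the statement.

**The case $p=1$.** Let $\delta$ range over $B,B/2,\dots,\delta_0$, where $\delta_0$ is the first of these values that is at most $\epsilon/\sqrt n$. For each interval $I_k=[k\delta,(k+1)\delta]\subseteq[-R,R]$ with $k\in\mathbb Z$, consider the ramp

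$$\phi_{\delta,k}(t)=\min\{\delta,(t-k\delta)_+\}.$$

For each $i,\delta,k$, take the test that uses this ramp for all neurons and all levels. Apply Lemma 1 with $\eta=\epsilon^2/\sqrt{BR}$ and the least $L\ge1$ such that $\gamma_L\le\epsilon^2/(nR)$. Note that $B^2/\eta^2=B^2\nu_1(\epsilon)/\epsilon^2$. Let $z,z'$ be the resulting pair.

Fix $i$, and let $\mathbf w,\mathbf w'$ be the decreasing rearrangements of $\mathbf z_i,\mathbf z'_i$. Then $\|\mathbf w-\mathbf w'\|=\rho(\mathbf z_i,\mathbf z'_i)\le2B$. Fix $\delta$. We will bound

$$n_\delta=|\{r:w_r-w'_r\ge6\delta\}|.$$

*Step 1: large displacements are detected by ramps.* Call $r$ a *witness* for $k$ if $w'_r\le(k-2)\delta$ and $w_r\ge(k+3)\delta$. Let $\mathcal K$ be the set of $k$ that have a witness. Every index counted by $n_\delta$ is a witness for some $k$.

Let $r$ be a witness for $k$. Then $\phi_{\delta,k}(w_s)=\delta$ for $s\le r$, and $\phi_{\delta,k}(w'_s)=0$ for $s\ge r$. So all the differences $\phi_{\delta,k}(w_s)-\phi_{\delta,k}(w'_s)$ are non-negative, and those of witnesses equal $\delta$. Write $\mathcal E_k$ for the energy of the corresponding test. Lemma 1 gives

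$$\delta n_\delta\le\sum_{k\in\mathcal K}\sum_s\big(\phi_{\delta,k}(w_s)-\phi_{\delta,k}(w'_s)\big)\le\eta\sum_{k\in\mathcal K}\Big(\sqrt{\mathcal E_k(z)}+\sqrt{\mathcal E_k(z')}\Big)+2n\gamma_L|\mathcal K|.\tag{2}$$

*Step 2: few entries lie near these ramps.* Let $r$ be a witness for $k$, and suppose $w_s$ is within $\delta$ of $I_k$. Then $s>r$, so $w'_s\le(k-2)\delta$ and $w_s-w'_s\ge\delta$. Similarly, if $w'_s$ is within $\delta$ of $I_k$, then $s<r$ and $w_s-w'_s\ge\delta$. Therefore at most $4B^2/\delta^2$ entries of each vector lie within $\delta$ of $\bigcup_{k\in\mathcal K}I_k$.

*Step 3: the energies are small.* Let $d_{jl}(k)$ be the increments for $z$. The intervals $I_k$ have disjoint interiors, so

$$\sum_k|d_{jl}(k)|\le|z^l_{ij}-z^{l-1}_{ij}|\le3\gamma_l,\qquad\text{and hence}\qquad\sum_k\frac{d_{jl}(k)^2}{\gamma_l^2}\le9.$$

Moreover, $d_{jl}(k)\ne0$ requires that $\beta_j>\gamma_l$ and that $z_{ij}$ is within $2\gamma_l$ of $I_k$. In that case $|k|\delta\le|z_{ij}|+2\beta_j+\delta$.

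Let $P_l$ be the set of $j$ with $d_{jl}(k)\ne0$ for some $k\in\mathcal K$. We claim that $|P_l|\le4B^2/\delta^2$. If $2\gamma_l\le\delta$, this is Step 2. Otherwise it holds because at most $B^2/\gamma_l^2$ neurons are heavy. It follows that

$$\sum_{k\in\mathcal K}\delta^2\mathcal E_k(z)\le36LB^2,\qquad\sum_{k\in\mathcal K}k^2\delta^2\mathcal E_k(z)\le27\sum_l\sum_{j\in P_l}\big(z_{ij}^2+4\beta_j^2+\delta^2\big)\le243LR^2 .$$

By Cauchy–Schwarz,

$$\sum_{k\in\mathcal K}\delta\sqrt{\mathcal E_k(z)}\le\bigg(\sum_{k\in\mathcal K}\Big(1+\frac{k^2B^2}{R^2}\Big)\delta^2\mathcal E_k(z)\bigg)^{1/2}\bigg(\sum_{k\in\mathbb Z}\frac1{1+k^2B^2/R^2}\bigg)^{1/2}\le C\sqrt{LBR}.$$

The same bound holds for $z'$.

*Step 4: summing over scales.* Multiply (2) by $\delta$ and use $\delta|\mathcal K|\le2R$. This gives

$$\delta^2n_\delta\le C\eta\sqrt{LBR}+4nR\gamma_L\le C\sqrt L\,\epsilon^2.$$

Consequently,

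$$\sum_r(w_r-w'_r)_+^2\le36n\delta_0^2+144\sum_\delta\delta^2n_\delta\le\tilde O(\epsilon^2).$$

Exchanging $z$ and $z'$ bounds the negative parts, which completes this case.

**The case $p\ge2$.** Now let $\delta$ range over $R,R/2,\dots,\delta_0$, again stopping at the first value that is at most $\epsilon/\sqrt n$. For $\mathbf k\in\mathbb Z^p$ and $w\in\mathbb R^p$, put

$$\Lambda_{\delta,\mathbf k}(w)=\prod_{s=1}^p\big(1-|w_s/\delta-k_s|\big)_+.$$

This is the probability that independent unbiased rounding of the coordinates to $\delta\mathbb Z$ sends $w$ to $\delta\mathbf k$. Call $\mathbf k$ *central* if $\|\mathbf k\|_\infty\le1$.

Let $Q=2R/\epsilon$. Apply Lemma 2 with $\eta=\epsilon Q^{-p/2}$ to the functions $(\delta/p)\Lambda_{\delta,\mathbf k}$, for all $i$, all $\delta$, and $2\le\|\mathbf k\|_\infty\le Q$. Note that $B^2/\eta^2\le CB^2\nu_p(\epsilon)/\epsilon^2$. For the resulting pair and a fixed $i$, define

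$$e_\delta(\mathbf k)=\sum_j\big(\Lambda_{\delta,\mathbf k}(z_{ij})-\Lambda_{\delta,\mathbf k}(z'_{ij})\big),\qquad X_\delta=\sum_{\mathbf k\text{ not central}}|e_\delta(\mathbf k)|.$$

We claim that

$$\rho(\mathbf z_i,\mathbf z'_i)^2\le C\Big(n\delta_0^2+\sum_\delta\delta^2X_\delta\Big).\tag{3}$$

To see this, place a unit of red mass at each $z_{ij}$ and a unit of blue mass at each $z'_{ij}$. Go through the scales in increasing order. At scale $\delta$, first move all unmatched mass to $\delta\mathbb Z^p$, splitting it according to the rounding probabilities. Then match as much red and blue mass as possible at each non-central point. Do the same within the set of central points, treated as one location.

Rounding at scale $\delta$ and then at scale $2\delta$ has the same law as rounding directly at scale $2\delta$. It also sends central points to central points. By induction, the unmatched red mass minus the unmatched blue mass at each non-central $\mathbf k$ equals $e_\delta(\mathbf k)$.

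After the matching at scale $\delta$, one color has no central mass left, and the two colors have equal unmatched totals. So each total is at most $X_\delta$. Since $X_R=0$, everything is eventually matched. Mass matched at scale $\delta$ joins original points at $\ell_\infty$ distance at most $6\delta$. The squared cost of this fractional matching is thus at most the right side of (3). By Birkhoff's theorem some permutation costs no more, which proves (3).

Fix $\delta$, and let $m_{\mathbf k}$ be the number of points among the $z_{ij}$ and $z'_{ij}$ at which $\Lambda_{\delta,\mathbf k}>0$. For non-central $\mathbf k$, such points have norm at least $\delta\|\mathbf k\|_\infty/2$. Each point is counted at most $2^p$ times, so

$$\sum_{\mathbf k\text{ not central}}m_{\mathbf k}\,\delta^2\|\mathbf k\|_\infty^2\le CR^2.$$

For $\|\mathbf k\|_\infty>Q$ use the trivial bound $|e_\delta(\mathbf k)|\le m_{\mathbf k}$. For the other non-central $\mathbf k$, Lemma 2 gives $\delta|e_\delta(\mathbf k)|\le C\eta\sqrt{m_{\mathbf k}}$. By Cauchy–Schwarz,

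$$\delta^2X_\delta\le\frac{CR^2}{Q^2}+C\eta R\bigg(\sum_{2\le\|\mathbf k\|_\infty\le Q}\|\mathbf k\|_\infty^{-2}\bigg)^{1/2}\le C\epsilon^2+C\eta R\,Q^{p/2-1}\sqrt{\log(2Q)}\le\tilde O(\epsilon^2).$$

Substituting in (3) completes the proof. ∎

### A.4 Proof of Theorem 3

We construct inputs $\mathbf x_{g,i}$ of norm $O(1)$, arranged in $G$ groups of $Q$ inputs, and a fixed matrix $W_1$ with $\|W_1\|_F=O(R)$. For every choice of labelings $\omega_g\in\{0,1\}^Q$, we construct a matrix $\Delta$ with $\|\Delta\|_F=O(B)$. The following property will hold across all choices of labelings:

$(*)$ Two vectors of the form $(W_1+\Delta)\mathbf x_{g,i}$ are at orbit distance $\Omega(\epsilon)$ unless they have the same $i$ and the same $\omega_g$.

This suffices. After scaling by constants, the inputs lie in the unit ball, $\|W_1\|_F\le R/2$ and $\|\Delta\|_F\le B/2$. Put $W_0=(B_0/R)W_1$. Then $\|W_0\|\le B_0$ and $\|W_1+\Delta-W_0\|_F\le B$. Let $f$ be the orbit distance to the set of all the vectors with label $(\omega_g)_i=0$. It is $p$-symmetric and $1$-Lipschitz, and $GQ$ points are shattered with margin $\Omega(\epsilon)$. Rescaling $\epsilon$ gives the theorem.

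**The case $p\ge2$.** Let

$$k=\lfloor R/\epsilon\rfloor,\quad N=k^p,\quad Q=\lfloor N/6\rfloor,\quad G=\lfloor B^2/\epsilon^2\rfloor,\quad\delta=\epsilon/\sqrt N.$$

Pad the code $\chi$ of (F1) to length $N$, and index its coordinates by $\mathbf r\in[k]^p$. Choose distinct $\mathbf r_1,\dots,\mathbf r_Q\in[k]^p$, and let $\mathbf x_{g,i}=(1,\ \epsilon\mathbf r_i/R,\ \mathbf e_g)$.

There are $N+1$ neurons. On input $\mathbf x_{g,i}$, neuron $\mathbf r$ takes the value $\delta(3\mathbf r+\chi_{\mathbf r}(\omega_g)\mathbf e_1)$. The last neuron takes the value $5R\mathbf 1+\epsilon\mathbf r_i$. These values are linear in the input. The terms involving $\chi$ form $\Delta$, with $\|\Delta\|_F^2\le GN\delta^2\le B^2$. The others form $W_1$, with $\|W_1\|_F^2=O(N\delta^2k^2+R^2)=O(R^2)$.

If two vectors have different indices $i$, the last neuron of one is at distance at least $\epsilon$ from every neuron of the other. If they have different labelings, at least $Q$ neurons of one are at distance at least $\delta$ from every neuron of the other. Since $\delta\sqrt Q=\Omega(\epsilon)$, property $(*)$ holds. Finally, $GQ=\Omega(B^2R^p/\epsilon^{p+2})$.

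**The case $p=1$.** Let $k\ge2$ be the largest even integer with $k2^{k/4}\le B/\epsilon$. Put

$$G=2^k,\quad N=G^{3/2},\quad Q=\lceil R/B\rceil,\quad\delta=\frac B{k\sqrt{QN}},$$

and index the groups by $g\in\{0,1\}^k$. Then $GQ=\Omega\big(B^3R/(\epsilon^4\log^4(B/\epsilon))\big)$.

We use a standard Fourier representation (compare Bruck and Smolensky [1992]). For every $b:\{0,1\}^k\to\{0,1\}$, there are $N$ forms $\lambda_j(g)=\langle u_j,g\rangle+t_j$, with $u_j\in\{0,1\}^k$ and $t_j\in\{0,1\}$, such that

$$\sum_{j=1}^N(-1)^{\lambda_j(g)}=G\,(-1)^{b(g)}\quad\text{for all }g.\tag{4}$$

Indeed, the numbers $F(u)=\sum_g(-1)^{b(g)+\langle u,g\rangle}$ are even integers. By Parseval's identity, $\sum_u|F(u)|\le G^{3/2}$. Take $|F(u)|$ copies of $\langle u,g\rangle+t$, where $(-1)^t$ is the sign of $F(u)$. Pad with pairs of the constant forms $0$ and $1$. Fourier inversion gives (4).

Let $\mathbf x_{g,i}=(1,\ i/Q,\ g/\sqrt k)$. For each $r\in[6Q]$, let $\lambda_{r1},\dots,\lambda_{rN}$ represent the function $b(g)=\chi_r(\omega_g)$. On input $\mathbf x_{g,i}$, neuron $(r,j)$ takes the value

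$$\delta\big(2(k+1)r+\lambda_{rj}(g)\big).$$

All these values lie in $[0,52R]$. One more neuron takes the value $53R+Ri/Q$. The terms $\delta\lambda_{rj}$ form $\Delta$, with $\|\Delta\|_F^2\le6QN\delta^2(k^2+1)=O(B^2)$. The others form $W_1$, with $\|W_1\|_F^2=O(QN\delta^2k^2Q^2+R^2)=O(R^2)$.

If two vectors have different indices $i$, the last neuron gives orbit distance at least $R/Q\ge B/2$. Suppose they have the same index and different labelings. Any two unequal entries then differ by at least $\delta$.

Let $A_r$ be the set of even multiples of $\delta$ between $2(k+1)r\delta$ and $(2r+1)(k+1)\delta$. These sets are disjoint, and only the neurons $(r,j)$ can take values in $A_r$. By (4), exactly $\frac12\big(N+G(-1)^{\chi_r(\omega_g)}\big)$ of them do. So the counts of the two vectors differ by $G$ for at least $Q$ values of $r$.

In any matching, a pair of equal entries contributes nothing to these differences, and a pair of unequal entries contributes at most $2$ in total. Hence at least $GQ/2$ pairs are unequal, and the orbit distance is at least

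$$\delta\sqrt{GQ/2}=\frac B{\sqrt2\,k\,G^{1/4}}\ge\frac\epsilon{\sqrt2}.$$

This proves $(*)$. ∎

### A.5 Proof of Theorem 4

Fix examples $(\mathbf x_i,y_i)$ and $0<\eta\le B$. The class corresponds to configurations with $p=1$ and $a_{ij}=\mathbf a(\mathbf x_i)_j$. Apply Lemma 2 to the sums

$$\sum_{j\in J}(s\,z_{ij}-t)_+ .$$

Here $i\in[m]$, $J$ is a part of the partition for $y_i$, $s\in\{\pm1\}$, and $t$ is a multiple of $\eta/\sqrt n$ within distance $3B$ of some $s\,a_{ij}$. The number of sums is polynomial in $m$, $n$ and $B/\eta$, regardless of the size of the offsets. Let $z,z'$ be the resulting pair.

**Step 1: top-$k$ sums are close.** Fix $i,J,s$. Let $\mathbf w,\mathbf w'$ be the decreasing rearrangements of $(s\,z_{ij})_{j\in J}$ and $(s\,z'_{ij})_{j\in J}$. We claim that

$$D_k:=\sum_{r\le k}(w_r-w'_r)\le6\eta\sqrt k\qquad\text{for all }k\le|J|.\tag{5}$$

Let $\lambda=\max_kD_k/\sqrt k$ be attained at $k$, and assume $\lambda>0$. We have $\lambda\le\|\mathbf w-\mathbf w'\|\le2B$. Put $\tau=\lambda/(2\sqrt k)\le B$. If $k<|J|$, maximality gives

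$$w_{k+1}-w'_{k+1}=D_{k+1}-D_k\le\lambda(\sqrt{k+1}-\sqrt k)\le\tau.$$

Let $t$ be the least multiple of $\eta/\sqrt n$ with $t\ge w'_k+\tau$. It is one of the chosen thresholds, and each of $\mathbf w,\mathbf w'$ has at most $k$ entries above it. Also,

$$\sum_r(w_r-t)_+\ge\sum_{r\le k}w_r-kt,\qquad\sum_r(w'_r-t)_+\le\sum_{r\le k}w'_r-kw'_k.$$

Lemma 2 therefore yields

$$2\eta\sqrt k\ge D_k-k(t-w'_k)\ge\lambda\sqrt k-\tfrac12\lambda\sqrt k-\eta\sqrt k.$$

Thus $\lambda\le6\eta$, which proves (5).

**Step 2: the losses are close.** Let $g=\ell(\cdot\,;y_i)$. Now let $\mathbf w,\mathbf w'\in\mathbb R^n$ be $\mathbf z_i,\mathbf z'_i$ sorted decreasingly within each part. Choose a subgradient $\mathbf v$ of $g$ at $\mathbf w$, so that $\|\mathbf v\|\le1$.

We may assume that $\mathbf v$ is sorted in the same way. Sorting it does not decrease $\langle\mathbf v,\mathbf w\rangle$ and does not change the convex conjugate $g^*(\mathbf v)$. So it preserves equality in the Fenchel–Young inequality. We thus have

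$$g(\mathbf z_i)-g(\mathbf z'_i)=g(\mathbf w)-g(\mathbf w')\le\langle\mathbf v,\mathbf w-\mathbf w'\rangle.$$

Split $\mathbf v$ into at most $2q$ pieces, according to part and sign. For a positive piece $v_1\ge\dots\ge v_r>0$, summation by parts and (5) give

$$\sum_{k\le r}v_k(w_k-w'_k)\le6\eta\sum_{k\le r}v_k(\sqrt k-\sqrt{k-1})\le6\eta\sqrt{\log(en)}\,\Big(\sum_{k\le r}v_k^2\Big)^{1/2}.$$

A negative piece is handled in the same way, by reversing the order and using $s=-1$. Summing over the pieces, and then exchanging $z$ and $z'$, we get

$$|g(\mathbf z_i)-g(\mathbf z'_i)|\le6\eta\sqrt{2q\log(en)}.$$

We may assume $q\le n$. It follows that for $B/\sqrt m\le\tau\le B$,

$$\log N_\infty(\mathcal G,\tau)\le\frac{CqKB^2}{\tau^2}\log^C(2mn).$$

For $\tau\ge B$, the single function $\ell(\mathbf a(\mathbf x);y)$ is a cover. Apply Dudley's bound with $\epsilon=B/\sqrt m$, and note that $\sqrt{K/m}\le\mathcal R_m(\mathcal H)+1/\sqrt m$. ∎

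### A.6 Proof of Theorem 5

Split $[n]$ into $q$ parts of size at least $\lfloor n/q\rfloor$. Within each part, mark consecutive runs of lengths $1,4,16,\dots$ for as long as they fit. This gives $\Omega(q\log(en/q))$ runs. If there are fewer than $32$, the linear function $\sum_jz_j/\sqrt n$ with $W_0=0$ suffices.

Otherwise keep $2N$ runs, where $N\ge16$ is the largest possible power of two, discarding runs from the ends of the parts. Let $T:\mathbb R^{2N}\to\mathbb R^n$ be the isometry that maps the standard basis to the normalized indicators of the runs. For every $\alpha\in\{2,4\}^{2N}$, the vector $T\alpha$ is non-increasing within each part.

Let $Q=\lfloor N/12\rfloor\ge N/24$. There are zero-sum vectors $\mathbf s_\omega\in\{\pm1\}^N$, $\omega\in\{0,1\}^Q$, at pairwise Hamming distance at least $Q$. To build them, concatenate the sign version of $\chi(\omega)$, its negative, and a zero-sum padding. Let $\mathbf h_1,\dots,\mathbf h_Q$ be distinct zero-sum columns of the Sylvester–Hadamard matrix of order $N$. The vectors

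$$\mathbf v_{\omega,i}=\frac{T\big(3\cdot\mathbf 1+(\mathbf s_\omega,\mathbf h_i)\big)}{\sqrt{20N}}$$

have unit norm, and distinct ones are at squared distance at least $4Q/(20N)\ge1/120$. So their inner products are at most $1-1/240$. By the rearrangement inequality, this remains true after permuting one of them within parts. Define

$$f(\mathbf z)=\max\{\langle\pi\mathbf v_{\omega,i},\mathbf z\rangle:\ \omega_i=1,\ \pi\text{ preserves each part}\}.$$

This function is convex, $1$-Lipschitz, and symmetric within the $q$ parts.

Let $\gamma=480\epsilon$ and $G=\lfloor B^2/(2\gamma^2)\rfloor$. Take the inputs $\mathbf x_{g,i}=(\mathbf e_g,\mathbf e_i)/\sqrt2\in\mathbb R^{G+Q}$. The first $G$ columns of $W_0$ are zero, and the others are $\gamma T(\mathbf 0,\mathbf h_i)/\sqrt{10N}$. These columns are orthogonal, so $\|W_0\|\le\gamma$.

Given labelings $\omega_g$, obtain $W$ by setting column $g$ to $\gamma T(3\cdot\mathbf 1+(\mathbf s_{\omega_g},\mathbf 0))/\sqrt{10N}$. Then $\|W-W_0\|_F\le B$ and $W\mathbf x_{g,i}=\gamma\mathbf v_{\omega_g,i}$. The value of $f$ is $\gamma$ if $(\omega_g)_i=1$, and at most $\gamma-2\epsilon$ otherwise. So $GQ$ points are shattered with margin $\epsilon$. ∎

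### A.7 Proofs of Theorems 6 and 7

**Lemma 3.** *Let $\sigma$ be an activation and $\mathbf w\in(\mathbb R^p)^n$. There is a $1$-Lipschitz $\psi:\mathbb R^p\to\mathbb R$ which, applied to each neuron, satisfies $\|\sigma(\mathbf z)-\psi(\mathbf z)\|\le2\rho(\mathbf z,\mathbf w)$ for all $\mathbf z$.*

*Proof.* Let $\pi$ exchange $j$ and $j'$. Then

$$\sqrt2\,|\sigma(\mathbf w)_j-\sigma(\mathbf w)_{j'}|=\|\sigma(\pi\mathbf w)-\sigma(\mathbf w)\|\le\sqrt2\,\|w_j-w_{j'}\|.$$

So $w_j\mapsto\sigma(\mathbf w)_j$ is well defined and $1$-Lipschitz. Extend it to a $1$-Lipschitz function $\psi$ on $\mathbb R^p$. The maps $\sigma$ and $\psi$ are both $1$-Lipschitz on $(\mathbb R^p)^n$, and they agree on the orbit of $\mathbf w$. ∎

**Lemma 4.** *Fix an activation $\sigma$, inputs $\mathbf x_1,\dots,\mathbf x_m$ in the unit ball, and $0<\epsilon,\eta\le S$. Consider the pairs $(W,U)$ with $\|W-W_0\|_F\le B$, $\|W\|\le S$, $U\in\mathbb R^{n\times r}$ and $\|U\|\le1$. There is a set $\mathcal N$ of such pairs, with*

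$$\log|\mathcal N|\le\tilde O\Big(\frac{B^2\nu_p(\epsilon)}{\epsilon^2}+\frac{B^2+rS^2}{\eta^2}\Big),$$

*such that every $(W,U)$ has a $(W',U')\in\mathcal N$ with the following property. For all $i$, the vector $U^\top\sigma(W\mathbf x_i)-U'^\top\sigma(W'\mathbf x_i)$ is the sum of a vector of Euclidean norm at most $4\epsilon$ and a vector of $\ell_\infty$ norm at most $\eta$.*

*Proof.* Use Proposition 1 to split the matrices $W$ into cells, each within distance $\epsilon$ of a center. Fix a cell, and let $\psi_i$ be the function that Lemma 3 assigns to the center's value at $\mathbf x_i$. Throughout the cell,

$$\|\sigma(W\mathbf x_i)-\psi_i(W\mathbf x_i)\|\le2\epsilon,\qquad\|\psi_i(W\mathbf x_i)\|\le3S.$$

It remains to find a proper cover, within the cell, of the $mr$ numbers $(U^\top\psi_i(W\mathbf x_i))_s$ at accuracy $\eta$.

View $(W,U)$ as a configuration with block size $p+1$ on the $mr$ inputs $(\mathbf x_i,\mathbf e_s)$. Neuron $j$ takes the value $((W\mathbf x_i)_j,\ SU_{js})$. The base class consists of the linear functions of norm at most $1$ of either argument, so $K\le5$. The norm parameter is $\sqrt{B^2+rS^2}$.

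For the input $(\mathbf x_i,\mathbf e_s)$, use the test

$$\phi^l_j(w,u)=\zeta_l(\psi_i(w))\,\zeta_l(u),\qquad\zeta_l(t)=\mathrm{sign}(t)\,(|t|-\sqrt p\,\gamma_l)_+.$$

Write $\alpha_j=\psi_i((W\mathbf x_i)_j)$ and $u_j=SU_{js}$. At the level-$l$ approximation, the two factors are within $2\sqrt p\,\gamma_l$ of $\alpha_j$ and $u_j$, and are no larger in absolute value. So their product is within $2\sqrt p\,\gamma_l(|\alpha_j|+|u_j|)$ of $\alpha_ju_j$. Since $\sum_j\alpha_j^2\le9S^2$ and $\sum_ju_j^2\le S^2$, we obtain

$$\mathcal E\le CLS^2,\qquad\big|\Phi-S\,(U^\top\psi_i(W\mathbf x_i))_s\big|\le C\gamma_L\sqrt n\,S.$$

Take the least $L$ with $\gamma_L\le c\eta/\sqrt n$. Lemma 1, with accuracy $c\eta/\sqrt L$, gives the required cover. ∎

**Proof of Theorem 6.** Apply Lemma 4 with $r=1$, $S=R$ and $\eta=\epsilon$. It bounds the logarithm of the $L_\infty$ covering number at scale $5\epsilon$ by $\tilde O(B^2\nu_p(\epsilon)/\epsilon^2+R^2/\epsilon^2)$. The upper bound follows from (F3).

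For the lower bound, take $f$ from Theorem 3 at scale $4\epsilon$. Set $\sigma(\mathbf z)=(f(\mathbf z)-f(\mathbf 0))\mathbf 1/\sqrt n$ and $\mathbf u=\mathbf 1/\sqrt n$. By (F2), this gives the first term. A single linear neuron with $\|W_0\|=B_0$ shatters one point with margin $R$, and (F2) then gives the second term. ∎

**Proof of Theorem 7.** Replace $\sigma_j(\mathbf z)$ by $\sigma_j(P_j\mathbf z)/P_j$, where $P_j=S_1\cdots S_j$. This is again an activation, so we may assume that every $S_j=1$, after dividing $\epsilon$ by $P_k$. All hidden vectors then have norm at most $1$.

Fix $0<\delta\le1$. For $1<j<k$, remove the singular values of $W_j$ that are at most $\delta$. This changes the output by at most $k\delta$. By the singular value decomposition, we can now write $W_j=A_jU_j^\top$, where both factors have $r=\lfloor\kappa^2/\delta^2\rfloor$ columns and spectral norm at most $1$. The columns of $A_j$ are orthogonal and $\|A_j\|_F\le\kappa$, so

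$$\|A_j\mathbf v\|\le\min\{\|\mathbf v\|,\ \kappa\|\mathbf v\|_\infty\}.\tag{6}$$

Put $A_1=W_1$, $U_k=W_k^\top$ and $A_k=1$. The network computes $\mathbf y_1=\mathbf x$ and $\mathbf y_{j+1}=U_{j+1}^\top\sigma_j(A_j\mathbf y_j)$, and outputs $\mathbf y_k$.

We build approximations $\mathbf y'_j$ on the sample, starting with $\mathbf y'_1=\mathbf x$. Given $\mathbf y'_j$, apply Lemma 4 to these inputs with $W_0=0$, $B=\kappa$, $S=1$, $\epsilon=\delta$ and $\eta=\delta/\kappa$. Let $(A',U')$ be the pair that approximates $(A_j,U_{j+1})$, and set $\mathbf y'_{j+1}=U'^\top\sigma_j(A'\mathbf y'_j)$. These vectors lie in the unit ball, and by (6),

$$\|A_{j+1}(\mathbf y_{j+1}-\mathbf y'_{j+1})\|\le\|A_j(\mathbf y_j-\mathbf y'_j)\|+5\delta.$$

The total error is therefore at most $6k\delta$. Given the earlier choices, the logarithm of the number of choices at each layer is

$$\tilde O\Big(\big(\kappa/\delta\big)^{\max\{4,p+2\}}+(\kappa^2+r)\,\kappa^2/\delta^2\Big)=\tilde O\Big(\big(\kappa/\delta\big)^{\max\{4,p+2\}}\Big).$$

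Sum over the layers, take $\delta=\epsilon/(6k)$, and apply (F3). ∎
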